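\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sech}{sech}

\title[Consistency in Tensor Ising Models]{A Short Proof of $\sqrt N$-Consistency in Tensor Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $p$-tensor Ising model describes $N$ binary variables that interact in groups of size $p$. Mukherjee, Son, and Bhattacharya proved that the maximum pseudolikelihood (MPL) estimate of its inverse temperature, computed from one sample, is $\sqrt N$-consistent under two conditions: the log-partition function is of order $N$, and the norm of the local interaction matrix has a bounded fourth moment. We give a short, self-contained proof of this theorem. The variance of the score is bounded by one conditional covariance identity and one Taylor expansion, and the slope of the score by the Cauchy--Schwarz and Jensen inequalities. The local fields are never truncated, and the log-partition function is used only at the true parameter. The proof needs only a second moment in place of the fourth, and it gives an explicit finite-sample bound.
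\end{abstract}

\maketitle

\section{Introduction}

Ising models are a standard description of dependent binary data on a network. Their likelihood contains a normalizing constant that can rarely be computed, so their parameters are often estimated by Besag's maximum pseudolikelihood (MPL) method \cite{besag74,besag75}. For pairwise interactions, Chatterjee \cite{chatterjee} showed that this method recovers the inverse temperature from one sample at rate $1/\sqrt N$, provided that the interaction matrix has bounded operator norm and the log-partition function grows linearly. Bhattacharya and Mukherjee \cite{BM} treated slower rates of growth.

This paper concerns interactions of any fixed order $p\geq 2$. Let $\bm J_N=((J_{i_1\ldots i_p}))_{1\leq i_1,\ldots,i_p\leq N}$ be a real tensor. As in \cite{MSB}, we assume throughout that its entries are invariant under permutations of the indices and vanish when two indices coincide. The \emph{$p$-tensor Ising model} with parameter $\beta\geq0$ is the distribution on $\cC_N:=\{-1,1\}^N$ given by
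\begin{equation}\label{model}
\p_\beta(\bm x)=2^{-N}e^{\beta H_N(\bm x)-F_N(\beta)},
\qquad
H_N(\bm x):=\sum_{1\leq i_1,\ldots,i_p\leq N}J_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p},
\end{equation}
where the \emph{log-partition function} $F_N(\beta)$ makes the total mass equal to one.

Mukherjee, Son, and Bhattacharya \cite[Theorem 2.3]{MSB} extended Chatterjee's theorem to \eqref{model}. From this extension they derived consistency results for the $p$-spin Sherrington--Kirkpatrick model, for sparse hypergraphs, and for hypergraph stochastic block models. Their hypotheses give no uniform bound on the individual local fields, and much of their proof is spent on controlling these fields.

We give a proof in which large local fields need no separate treatment. In the variance of the score, the terms can be grouped so that the fields enter only through bounded functions. In the slope of the score, Jensen's inequality handles all the fields at once. The resulting argument quotes no result about Ising models, and it proves the theorem under a weaker moment condition (Theorem \ref{main}).

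\subsection{Related Work on Pseudolikelihood Estimation}

The overall plan is due to Chatterjee \cite{chatterjee}: the score is small at the true parameter, it is steep at every configuration with a large Hamiltonian, and such configurations are typical. He also introduced the second-order Taylor expansion that exploits cancellation through the operator norm. The local interaction matrix, which carries this idea over to tensors, was introduced in \cite{MSB}.

The closest earlier simplification that we know is by Chen, Sen, and Wu \cite[Lemma 2.1]{CSW}. They replace exchangeable pairs by a cavity argument and obtain a variance bound of the same shape as our Lemma \ref{variance}. Their lemma is stated for $p=2$ and bounded test functions. Bounds on conditionally centered sums in terms of their coordinate derivatives also appear in Chatterjee and Dembo \cite{CD} and, for matrices with bounded row sums, in Daskalakis, Dikkala, and Panageas \cite{DDP19}.

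Other work on higher-order models treats regression \cite{DDP20}, central limit theorems \cite{deb}, and joint estimation with an external field \cite{MSW}. These papers assume bounded absolute row sums, which makes the local fields uniformly bounded and excludes the Sherrington--Kirkpatrick model.

\section{Statement of the Main Result}\label{sec:statement}

We state the theorem in Section \ref{sec:rate} and compare its proof with the earlier ones in Section \ref{sec:comparison}. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix.

\subsection{Consistency of the MPL Estimate}\label{sec:rate}

The estimate and the hypotheses involve two contractions of the tensor $\bm J_N$.

\begin{defn}[\cite{MSB}]
For $\bm x\in\cC_N$, the \emph{local fields} $m_i(\bm x)$ and the \emph{local interaction matrix} $\bm J_N(\bm x)=((J_{ij}(\bm x)))_{1\leq i,j\leq N}$ are
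\[
m_i(\bm x):=\sum_{i_2,\ldots,i_p}J_{ii_2\ldots i_p}x_{i_2}\cdots x_{i_p},
\qquad
J_{ij}(\bm x):=\sum_{i_3,\ldots,i_p}J_{iji_3\ldots i_p}x_{i_3}\cdots x_{i_p}.
\]
For $p=2$ this means that $\bm J_N(\bm x)=\bm J_N$.
\end{defn}

The pseudolikelihood of a sample $\bm X$ is the product over $i$ of the conditional probabilities of $X_i$ given the other spins. Setting its logarithmic derivative, the \emph{score}, equal to zero leads to the MPL estimate
\begin{equation}\label{mple}
\hat\beta_N(\bm X):=\inf\Big\{b\geq0:\ H_N(\bm X)=\sum_{i=1}^Nm_i(\bm X)\tanh\big(pb\,m_i(\bm X)\big)\Big\},
\end{equation}
with $\inf\emptyset=\infty$.

\begin{thm}\label{main}
Let $p\geq2$ and $\beta>0$, and let $\bm X\sim\p_\beta$ be drawn from \eqref{model}. Suppose that
\begin{enumerate}
\item $\sup_{N\geq1}\e_\beta\big[\|\bm J_N(\bm X)\|^2\big]<\infty$,
\item $\liminf_{N\to\infty}\frac1NF_N(\beta)>0$.
\end{enumerate}
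Then for each $\delta>0$ there is a constant $M<\infty$ such that, for all sufficiently large $N$,
\[
\p_\beta\big(\sqrt N\,|\hat\beta_N(\bm X)-\beta|\leq M\big)>1-\delta .
\]
\end{thm}

\begin{remark}
Theorem 2.3 of \cite{MSB} is the same statement with the fourth moment in condition (1). A bounded fourth moment implies a bounded second moment, so Theorem \ref{main} contains that result. The case $p=2$ is \cite[Theorem 1.1]{chatterjee}. A finite-sample version is given in \eqref{finite}.
\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sec:comparison}

Each of the three steps in Chatterjee's plan becomes shorter.

\subsubsection{The Variance of the Score}
In \cite[Lemma 1.2]{chatterjee} and \cite[Section 3.1]{MSB}, the change in the score under a spin flip is split into three terms by a product rule. The third term requires two further bilinear estimates, which involve the entrywise square of the interaction matrix. The splitting also leaves two unbounded factors of the local fields. Each costs a power of $\|\bm J_N(\bm X)\|$, and this is why a fourth moment is needed.

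Our starting identity \eqref{parts} is standard, and is equivalent to the exchangeable-pair identity used there. The saving comes from keeping $u\tanh u$ and $u\sech^2u$ intact. The first function has bounded first and second derivatives, and the second is bounded. One Taylor expansion then finishes the estimate.

\subsubsection{The Slope of the Score}
Earlier proofs single out the sites whose fields have moderate size. In \cite[Lemma 2.2]{chatterjee} these sites are counted with the Paley--Zygmund and Chebyshev inequalities. Truncated sums are used in \cite[Lemma 5.3]{BM}, \cite[Lemma 2.8]{CSW}, and \cite[Section 3.2]{MSB}, and the last of these invokes the variance bound a second time. Here we apply Jensen's inequality with weights proportional to the absolute values of the fields. The whole step is the display \eqref{jensen}.

\subsubsection{The Size of the Hamiltonian}
In \cite[Lemmas 2.3--2.5]{chatterjee}, \cite[Section 3.2]{MSB}, and \cite[Lemma 2.5]{CSW}, the model is compared with one at a smaller positive parameter, using derivatives and convexity of $F_N$. It is enough to compare with the uniform measure. This gives the one-line bound \eqref{energy}, which is the endpoint case of the Chernoff bound in \cite{MSB} and uses only the value $F_N(\beta)$.

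\subsection{Organization}
Section \ref{sec:proof} states two lemmas and deduces Theorem \ref{main} from them. The lemmas are proved in Sections \ref{sec:variance} and \ref{sec:slope}.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Denote the gradient and the Hessian of the polynomial $\beta H_N$ by
\[
\bm h(\bm x):=p\beta\,\big(m_1(\bm x),\ldots,m_N(\bm x)\big)^\top,
\qquad
\bm A(\bm x):=p(p-1)\beta\,\bm J_N(\bm x).
\]
We omit the argument when it is $\bm x$, or $\bm X$ inside a probability or an expectation. The matrix $\bm A$ is symmetric, and $h_i$ does not depend on $x_i$. Let $\bm x^{(i)}$ be $\bm x$ with the sign of its $i$-th coordinate reversed. Since $H_N$ is homogeneous of degree $p$ and affine in each coordinate,
\begin{equation}\label{identities}
\bm x^\top\bm h=p\beta H_N,\qquad
\bm A\bm x=(p-1)\bm h,\qquad
h_j(\bm x^{(i)})=h_j-2x_iA_{ij}.
\end{equation}
Define the rescaled score
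\[
S_t(\bm x):=\sum_{i=1}^Nh_i\big(x_i-\tanh(th_i)\big),\qquad t\in\mathbb R.
\]
The equation in \eqref{mple} holds at $b=t\beta$ exactly when $S_t(\bm X)=0$. The first lemma shows that the score is small at $t=1$.

\begin{lem}\label{variance}
For every $N$, we have $\e_\beta[S_1^2]\leq N\,\e_\beta\big[2\|\bm A\|+\|\bm A\|^2\big]$.
\end{lem}

The second lemma is deterministic. It shows that the score is steep when the Hamiltonian is large.

\begin{lem}\label{slope}
Let $c,L>0$ and $\kappa:=c^2e^{-4L^2/c}$. If $\bm x\in\cC_N$ satisfies $\beta H_N(\bm x)\geq cN/2$ and $\|\bm A(\bm x)\|\leq L$, then $-\frac{\mathrm d}{\mathrm dt}S_t(\bm x)\geq\kappa N$ for all $t\in[0,2]$.
\end{lem}

We now deduce the theorem. By conditions (1) and (2), there are $K,c>0$ such that $\e_\beta[\|\bm A\|^2]\leq K^2$ and $F_N(\beta)\geq cN$ for all large $N$. Fix any $N$ for which these two bounds hold. Summing \eqref{model} over at most $2^N$ configurations gives
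\begin{equation}\label{energy}
\p_\beta(\beta H_N<cN/2)\leq e^{cN/2-F_N(\beta)}\leq e^{-cN/2}.
\end{equation}

Let $L>0$ and $0<\varepsilon\leq1$, and let $\kappa$ be as in Lemma \ref{slope}. Suppose that
\[
\beta H_N\geq cN/2,\qquad\|\bm A\|\leq L,\qquad|S_1|<\kappa N\varepsilon .
\]
By Lemma \ref{slope}, the continuous function $t\mapsto S_t$ is strictly decreasing on $[0,2]$, and $S_{1-\varepsilon}>0>S_{1+\varepsilon}$. Its smallest nonnegative zero therefore exists and lies in $(1-\varepsilon,1+\varepsilon)$. This zero is $\hat\beta_N/\beta$. Hence \eqref{energy}, Markov's inequality, and Lemma \ref{variance} give
\begin{equation}\label{finite}
\p_\beta\big(|\hat\beta_N(\bm X)-\beta|>\varepsilon\beta\big)
\leq e^{-cN/2}+\frac{K^2}{L^2}+\frac{2K+K^2}{\kappa^2\varepsilon^2N}.
\end{equation}
Given $\delta>0$, choose $L$ so that $K^2/L^2<\delta/3$, and then $M>0$ so that $\beta^2(2K+K^2)/(\kappa M)^2<\delta/3$. For all large $N$ we have $\varepsilon:=M/(\beta\sqrt N)\leq1$ and $e^{-cN/2}<\delta/3$. The right side of \eqref{finite} is then less than $\delta$, which proves Theorem \ref{main}. \qed

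\subsection{Proof of Lemma \ref{variance}}\label{sec:variance}

Put $\psi(u):=u\tanh u$. For all real $u$,
\begin{equation}\label{bounded}
|u|\sech^2u\leq\tfrac12,\qquad|\psi'(u)|\leq2,\qquad|\psi''(u)|\leq2 .
\end{equation}
The first bound holds because $\cosh^2u\geq1+u^2\geq2|u|$. It implies the other two, because $\psi'(u)=\tanh u+u\sech^2u$, and $\psi''(u)=2\sech^2u-2u\tanh u\,\sech^2u$ is a difference of two numbers in $[0,2]$.

For $f:\cC_N\to\mathbb R$, let $\partial_if(\bm x):=\frac{x_i}2\big(f(\bm x)-f(\bm x^{(i)})\big)$. With the other coordinates fixed, $f$ is an affine function of $x_i\in\{-1,1\}$ with slope $\partial_if$. By \eqref{model}, the conditional law of $X_i$ given the other spins is proportional to $e^{x_ih_i}$, so it has mean $\tanh h_i$ and variance $\sech^2h_i$. Therefore
\begin{equation}\label{parts}
\e_\beta\big[(X_i-\tanh h_i)f\,\big|\,(X_j)_{j\neq i}\big]=\sech^2(h_i)\,\partial_if .
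\end{equation}
Take $f=S_1$, multiply by $h_i$, take expectations, and sum over $i$. With \eqref{bounded}, this gives
\begin{equation}\label{reduction}
\e_\beta[S_1^2]=\e_\beta\sum_{i=1}^Nh_i\sech^2(h_i)\,\partial_iS_1\leq\frac12\,\e_\beta\sum_{i=1}^N|\partial_iS_1| .
\end{equation}

We bound the last sum at each $\bm x\in\cC_N$. By the first two identities in \eqref{identities},
\[
S_1=p\beta H_N-\sum_{j=1}^N\psi(h_j),
\qquad
\partial_i(p\beta H_N)=ph_i=\frac p{p-1}(\bm A\bm x)_i .
\]
By the third identity and Taylor's theorem with $|\psi''|\leq2$,
\[
\big|\partial_i[\psi(h_j)]-A_{ij}\psi'(h_j)\big|
=\tfrac12\big|\psi(h_j-2x_iA_{ij})-\psi(h_j)+2x_iA_{ij}\psi'(h_j)\big|
\leq2A_{ij}^2 .
\]
Hence $|\partial_iS_1|\leq|(\bm A\bm v)_i|+2\sum_jA_{ij}^2$, where $v_j:=\frac p{p-1}x_j-\psi'(h_j)$. Each $|v_j|$ is at most $4$, and each row of $\bm A$ has Euclidean norm at most $\|\bm A\|$. By the Cauchy--Schwarz inequality,
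\[
\sum_{i=1}^N|\partial_iS_1|\leq\sqrt N\,\|\bm A\bm v\|+2N\|\bm A\|^2\leq4N\|\bm A\|+2N\|\bm A\|^2 .
\]
Substituting this in \eqref{reduction} proves the lemma. \qed

\subsection{Proof of Lemma \ref{slope}}\label{sec:slope}

Let $a:=\sum_i|h_i|$. By \eqref{identities} and $p\geq2$, we have $a\geq\bm x^\top\bm h\geq cN$ and $\|\bm h\|^2\leq\|\bm A\bm x\|^2\leq L^2N$. For $t\in[0,2]$ we also have $\sech(th_i)\geq e^{-2|h_i|}$. Apply the Cauchy--Schwarz inequality, and then Jensen's inequality for the exponential function with the weights $|h_i|/a$. This gives
\begin{equation}\label{jensen}
-\frac{\mathrm dS_t}{\mathrm dt}
=\sum_{i=1}^Nh_i^2\sech^2(th_i)
\geq\frac1N\Big(\sum_{i=1}^N|h_i|e^{-2|h_i|}\Big)^2
\geq\frac{a^2}N\,e^{-4\|\bm h\|^2/a}
\geq\kappa N,
\end{equation}
as claimed. \qed

\end{document}
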